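# Implicit Regularization without Small Initialization in Deep Tensor Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze gradient flow on overparameterized deep CP tensor factorization from an ordinary Gaussian initialization, which is neither balanced nor vanishing. Below an explicit variance threshold, which includes Xavier initialization, large depth alone makes learning incremental. The rank-one blocks are released one at a time, on time scales that do not depend on the data. For every sampling pattern and almost all observed values, we follow the flow through all its plateaus. With a failure probability that decays exponentially in the width, it reaches zero loss, and the number of blocks it uses is bounded independently of width and depth. No orthogonality, incoherence or boundedness of the factors is assumed. For small weight vectors the threshold is sharp: above it, the data are still fitted, but all the surplus blocks stay exponentially large.

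## 1. Introduction

Overparameterized networks tend to use a small part of their capacity even when nothing in the loss asks them to. Tensor factorization is a simple nonlinear model in which this can be studied, with capacity measured by the number of rank-one blocks in use (Razin et al., 2021). The usual explanation is that blocks grow one after another. Existing proofs of this rely on a very small initialization, and beyond the first block they also require orthogonal targets.

Hariz et al. (2022) proposed depth as another cause. They replaced each vector of a Canonical-Polyadic (CP) factorization by a deep linear network. In their experiments, deep models grew their blocks sequentially and left most of them unused, at initialization scales where shallow models did not. Their theory gives a differential equation for the norms under exactly balanced initialization. It does not establish sequential learning, convergence of the loss, or a bound on the number of blocks used.

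We prove all three for the Gaussian initialization of their experiments, letting only the depth grow. Our contributions are the following:

- for arbitrary data, we show that training time acts as a constraint on the CP rank, and that the flow spends nearly all its time on finitely many plateaus (Theorem 3.3);
- for generic data, we show that newly released blocks drive the flow off these plateaus, so that it reaches zero loss with a width-independent number of blocks (Theorem 3.4);
- we identify the variance at which this regularization is lost (Theorem 3.5).

## 2. Problem Setup and Background

**Notation and terminology.** Tensors have order $N\ge2$ and all dimensions equal to $d\ge 2$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. A *block* is a tensor $x^1\otimes\cdots\otimes x^N$.

The *data* are a surjective linear map $\mathcal P$ from tensors to $\mathbb R^m$ and a nonzero vector $y\in\mathbb R^m$. In tensor completion, $\mathcal P$ lists the observed entries.

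**Overparameterized deep CP factorization.** The model of width $R$ and depth $k$ is
$$
\mathcal W=\sum_{r=1}^R\mathcal B_r,\qquad \mathcal B_r=\bigotimes_{n=1}^N x_r^n,\qquad x_r^n=A_1^{n,r}\cdots A_k^{n,r}w_r^n,
$$
with $A_i^{n,r}\in\mathbb R^{d\times d}$ and $w_r^n\in\mathbb R^d$. The $N(k+1)$ matrices and vectors of block $r$ are its *layers*, collected in $\theta_r$. The residual, the loss and the gradient flow are
$$
\mathbf e=y-\mathcal P\mathcal W,\qquad \Phi=\tfrac12\|\mathbf e\|^2,\qquad \dot\theta=-\nabla\Phi .
$$
The flow exists for all time, since $\|\theta(t)-\theta(0)\|^2\le t\,\Phi(0)$. As $\mathcal B_r$ is linear in each layer, every layer $A$ of block $r$ satisfies
$$
\tfrac12\tfrac{d}{dt}\|A\|^2=\langle \mathbf e,\mathcal P\mathcal B_r\rangle \tag{1}
$$
(Du et al., 2018; Hariz et al., 2022, Lemma 4.1).

**Initialization.** All entries are independent centered Gaussians. Their standard deviation is $\sigma_A$ in the matrices and $\sigma_w=\sigma_0k^{-p}$ in the vectors, with $\sigma_0>0$ and $p\ge0$. The main case is $p=0$, where no scale tends to zero. With $\chi_d$ the norm of a standard Gaussian vector in $\mathbb R^d$ and $\psi$ the digamma function, set
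$$
\lambda=\mathbb E\log(\sigma_A\chi_d)=\log\frac{\sigma_A}{\sigma_*},\qquad \sigma_*^2=\tfrac12e^{-\psi(d/2)}\in\Big(\frac1d,\frac1{d-1}\Big).
$$
Xavier initialization ($\sigma_A^2=1/d$) lies below $\sigma_*$, and He initialization ($\sigma_A^2=2/d$) lies above it.

The data and $N,d,R,\sigma_A,\sigma_0,p$ are fixed throughout. "With high probability" (w.h.p.) means with probability tending to one as $k\to\infty$. Constants $c,C>0$ do not depend on $k$.

**Related work.** Our starting point is the following result.

**Theorem 2.1** (Hariz et al., 2022). *Suppose that all layers of each block have the same initial norm. While $\mathcal B_r\ne0$,*
$$
\frac{d}{dt}\Big\|\bigotimes_n w_r^n\Big\|=N\delta_r(t)\,\Big\|\bigotimes_n w_r^n\Big\|^{2-\frac2N+k},
$$
*where $\delta_r(t)$ is the inner product of $\mathcal P^*\mathbf e$ with the block formed from the normalized layers.*

This hypothesis has probability zero under Gaussian initialization, and the factor $\delta_r(t)$ is left uncontrolled.

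For shallow CP factorization with vanishing initialization, Razin et al. (2021) treat the first block under the Huber loss. Ge et al. (2021) treat orthogonal targets under a modified flow. Yarotsky et al. (2026) obtain the complete trajectory of the unmodified flow for targets that are diagonal in orthonormal bases, and we borrow their word *clock*. Wang et al. (2020) prove convergence for non-orthogonal targets after changing the model and the algorithm. Related greedy descriptions appear in Li et al. (2021), Jacot et al. (2021) and Kunin et al. (2025).

Depth is known to strengthen incremental learning in diagonal models (Gissin et al., 2020), competition between parallel pathways (Shi et al., 2022), and spectral separation at initialization (Haas et al., 2026). Shamir (2019) and Hu et al. (2020) show that deep narrow Gaussian networks stay frozen for an exponential time. Our lower bound on release times refines that mechanism. Most of our work concerns the flow after the release.

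## 3. Main Results

CP factors can diverge while their sum stays bounded (de Silva & Lim, 2008), so plateaus cannot be defined through critical points alone. For a finite list $X$ of blocks $\mathcal B_l=\bigotimes_nx_l^n$ and a vector $g\in\mathbb R^m$, let
$$
z(X)=\sum_l\mathcal P\mathcal B_l,\qquad \nu(X,g)=\sum_{l,n}\|x_l^n\|\,\big\|\nabla_{x_l^n}\langle g,\mathcal P\mathcal B_l\rangle\big\| .
$$
Then $\nu(X,y-z(X))=0$ exactly when the nonzero blocks of $X$ form a stationary point of the ordinary CP least-squares problem.

**Definition 3.1.** Let $\Gamma$ be the set of limits of pairs $(z(X_i),g_i)$ with $\nu(X_i,g_i)\to0$, where the lists may have any length. The *plateau residuals* and *plateau values* are
$$
E=\{\mathbf e:(y-\mathbf e,\mathbf e)\in\Gamma\},\qquad V=\{\tfrac12\|\mathbf e\|^2:\mathbf e\in E\}.
$$
The data are *regular* if distinct elements of $E$ have distinct norms. They are *strongly regular* if, in addition, $(y,g)\in\Gamma$ implies $g=0$.

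**Proposition 3.2.**

1. *For all data, $V$ is a finite set $\frac12\|y\|^2=\phi_1>\dots>\phi_J>\phi_{J+1}=0$.*
2. *For every $\mathcal P$, almost every $y$ gives strongly regular data.*
3. *For every tensor $\mathcal A\neq0$, the data $(\mathcal P,\mathcal P\mathcal A)$ are regular for almost every $\mathcal P$.*

The number $J$ depends only on the data. Part 2 covers completion of any tensor on any pattern, under arbitrarily small noise with a density. Part 3 covers noiseless Gaussian sensing of any tensor.

The *clock* of block $r$ is $\tau_r=1/\|\mathcal B_r(0)\|$. We label the blocks so that $\tau_1<\dots<\tau_R$, and put
$$
t_r^\pm=k^{\pm(2p+15)}\tau_r,\qquad \rho=k^{-p-7},\qquad T=e^{3N|\lambda|k}.
$$
The variables $(\log\tau_r+N\lambda k)/\sqrt k$ converge in law to the order statistics of $R$ independent centered Gaussians (Appendix A.3). Hence the windows $[t_r^-,t_r^+]$ are w.h.p. far apart. A block is *dormant* as long as none of its layers has moved by more than $\rho$. W.h.p., a dormant block equals its initial value up to a relative error $k^{-2}$.

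**Theorem 3.3.** *Let $\sigma_A<\sigma_*$. For arbitrary data, the following hold w.h.p.*

1. *Block $r$ is dormant until time $t_r^-$. In particular, for $0\le j<R$ and $t\le t_{j+1}^-$, the tensor $\mathcal W(t)$ is within $2/\tau_{j+1}=e^{-N|\lambda|k+o(k)}$ of a tensor of CP rank at most $j$.*
2. *For all $t\le T$ outside a set of total length $k^3$, the current list of blocks $X(t)$ satisfies $\nu(X(t),\mathbf e(t))\le1/k$, and $\operatorname{dist}(\Phi(t),V)\le1/k$.*

Thus, between the windows of blocks $j$ and $j+1$, the flow is nearly always at an approximate stationary point of rank at most $j$.

The next theorem is our main result. For regular data, let $\mathbf e_j$ be the plateau residual of value $\phi_j$, and let $\delta_0$ be one third of the smallest gap in $V$. Block $r$ is *favourable* for $\phi_j$ if $\langle\mathbf e_j,\mathcal P\mathcal B_r(0)\rangle>0$, an event of probability $1/2$. When $p\ge9$, we call every block favourable.

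**Theorem 3.4.** *Let $\sigma_A<\sigma_*$, and let the data be regular.*

1. *W.h.p., for every $j\le J$ and every block $r$ favourable for $\phi_j$,*
$$
\Phi(t_r^-/2)\le\phi_j+\delta_0\quad\Longrightarrow\quad\Phi(t_r^+)<\phi_j-\delta_0 .
$$
2. *Let $q\le R$. With probability at least $\mathbb P(\mathrm{Bin}(q,\frac12)\ge J)-o(1)$, there is $K\le q$ such that*
$$
\Phi(t)\le 2\sqrt k/t\qquad\text{for }3t_K^+\le t\le\tau_K^2,
$$
*and blocks $K+1,\dots,R$ are dormant until time $\tau_K^2$. If $p\ge9$ and $R\ge J$, this holds w.h.p. with $K=J$.*
3. *If the data are strongly regular, then on the same event $\theta(t)$ converges to a point of zero loss, and blocks $K+1,\dots,R$ are dormant forever.*

For $4J\le q\le R$, Hoeffding's inequality bounds the failure probability in part 2 by $e^{-q/8}+o(1)$. The number of blocks used therefore has an exponential tail that is independent of the width.

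The theorem also gives the exact exponent of the training time. For $0<\varepsilon<\phi_1$, on the same event, the loss first reaches $\varepsilon$ between $t_1^-$ and $3t_K^+$. This time is
$$
\exp\big(N|\lambda|k+O_{\mathbb P}(\sqrt k)\big).
$$

Above the threshold, the surplus blocks do not become negligible.

**Theorem 3.5.** *Let $\sigma_A>\sigma_*$, $p\ge9$ and $R>m$. For arbitrary data, w.h.p. the flow converges to zero loss while $R-m$ blocks keep norm $e^{N\lambda k+o(k)}$ forever. If $m<d^N$, then also $\|\mathcal W(\infty)\|\ge e^{N\lambda k-o(k)}$.*

**Scope.** We do not prove that the final rank is minimal. The constant $J$ is not explicit and may be large, and a plateau may be a saddle. Theorems 3.3 and 3.4 hold for every $p\ge0$, but the converse is proved only for $p\ge9$.

## 4. Proof Overview

Once a block is released, its layers can move far from initialization, and we have no formula for the preconditioner they induce. We therefore use inequalities that hold for every configuration of the layers. The four lemmas below, Proposition 3.2 and Theorem 3.5 are proved in Appendix A.

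The first lemma concerns the shallow problem only. It is of Bochnak–Łojasiewicz type and draws on the theory of generalized critical values (Kurdyka, Orro & Simon, 2000). The separation of radial and angular derivatives follows an idea of Kurdyka, Mostowski & Parusiński (2000).

**Lemma 4.1.** *There are $c,\eta\in(0,1)$ with the following property. Let $X$ be a list of $R$ blocks, $\mathbf e=y-z(X)$, and suppose $f:=\frac12\|\mathbf e\|^2\le\phi_1+1$. Write $\nu=\nu(X,\mathbf e)$, $\mu=\sum_l|\langle\mathbf e,\mathcal P\mathcal B_l\rangle|$ and $\delta=\operatorname{dist}(f,V)$. Then:*

1. $c\operatorname{dist}(\mathbf e,E)\le\nu^\eta$;
2. $\mu\ge c\delta$ *or* $\nu\ge c\delta^{1-\eta}$;
3. *for strongly regular data, $\nu\ge c\|\mathbf e\|$ whenever $\|\mathbf e\|\le c$.*

**Lemma 4.2.** *For any $\sigma_A$ and any fixed $\varepsilon>0$, the following hold w.h.p. for all blocks.*

1. *$\tau_r=e^{-N\lambda k+O(k^{2/3})}$, $\tau_{r+1}\ge e^{k^{1/3}}\tau_r$ for $r<R$, and every initial layer has norm at most $\log k$.*
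2. *Block $r$ is dormant as long as $\int_0^t\|\mathbf e\|\le\rho^2\tau_r$. While it is dormant, $\|\mathcal B_r-\mathcal B_r(0)\|\le k^{-2}/\tau_r$.*
3. *If $\|\theta_r-\theta_r(0)\|\le k^{1/3}$, then $\|D_{\theta_r}\mathcal B_r\|_{\rm op}\le e^{\varepsilon k}/\tau_r$.*

From now on $\nu,\mu,\delta$ are evaluated along the flow. Let $h=\|\nabla\Phi\|$, so that $\dot\Phi=-h^2$. Let $M(t)$ be the maximum of $1$ and the norms of all layers. The next lemma transfers Lemma 4.1 to the deep model, over an exponentially long time, at a cost only polynomial in $k$.

**Lemma 4.3.** *If $\sigma_A<\sigma_*$, then w.h.p., for all $t\le T$,*
$$
M\le C\log k,\qquad \nu^2\le\sqrt k\,h^2,\qquad \delta^2\le\sqrt k\,h^2. \tag{2}
$$

**Lemma 4.4.** *Let $\sigma_A<\sigma_*$ and let the data be regular. W.h.p., if $j\le J$ and block $r$ is favourable for $\phi_j$, then $|\Phi-\phi_j|\le\delta_0$ cannot hold throughout $[t_r^-/2,t_r^+]$.*

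**Sketch of the proof of Lemma 4.4.** If the loss stayed on the plateau, (2) would leave very little energy to dissipate. The parameters would move by less than $k^{1/3}$, and the residual would be close to $\mathbf e_j$ on average. The correlation $H=\langle\mathbf e_j,\mathcal P\mathcal B_r\rangle$ would then obey $\dot H\ge H^2$ up to a negligible error, and would blow up inside the window.

**Proof of Theorem 3.3.** Since $\lambda<0$, we have $\Phi(0)=\phi_1+o(1)$. Thus $\int_0^{t_r^-}\|\mathbf e\|\le Ct_r^-\le\rho^2\tau_r$, and part 1 follows from Lemma 4.2. By (2), $\int_0^T(\nu^2+\delta^2)\le2\sqrt k\,\Phi(0)$. Markov's inequality gives part 2. ∎

**Proof of Theorem 3.4.** Part 1 follows from Lemma 4.4, because $\Phi$ is nonincreasing.

For part 2, let $r_0=0$, let $r_j$ be the first index after $r_{j-1}$ that is favourable for $\phi_j$, and set $K=r_J$. By rotation invariance, the normalized initial blocks are independent, symmetric, and independent of the clocks. Each test of a new block is therefore a fair coin, and $\mathbb P(K\le q)\ge\mathbb P(\mathrm{Bin}(q,\frac12)\ge J)$. If $p\ge9$, then $K=J$.

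By (2), the total time up to $T$ with $\delta\ge\delta_0$ is $O(\sqrt k)$. Hence $\Phi(t^+_{r_{j-1}})<\phi_{j-1}-\delta_0$ implies $\Phi(t_{r_j}^-/2)\le\phi_j+\delta_0$. Starting from $\Phi(0)\le\phi_1+\delta_0$, part 1 and induction give $\Phi(t_K^+)<\phi_J-\delta_0$. By time $\frac32t_K^+$ we then have $\Phi\le\delta_0$, and so $\delta=\Phi$.

Integrating $\dot\Phi\le-\Phi^2/\sqrt k$ gives the stated bound on the loss. It follows that
$$
\int_0^{\tau_K^2}\|\mathbf e\|\le Ct_K^++Ck^{1/4}\tau_K\le\rho^2\tau_r\qquad(r>K),
$$
so these blocks are dormant.

For part 3, we use two deterministic inequalities from Appendix A.4, namely $\nu\le CMh$ and $\dot M\le h$. For $t\ge3t_K^+$, Lemma 4.1(3) gives $Mh\ge c\sqrt\Phi$. Therefore
$$
\frac{\dot M}M\le \frac hM\le\frac{C|\dot\Phi|}{\sqrt\Phi},
$$
and the right side has a bounded integral. Thus $M\le C\log k$ forever, $\int^\infty h<\infty$, and $\dot\Phi\le-\Phi/\sqrt k$. The flow converges to zero loss, and $\int_0^\infty\|\mathbf e\|\le Ct_K^+$. Lemma 4.2(2) finishes the proof. ∎

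## 5. Relation to the Experimental Analysis

We report no new experiments. Those of Hariz et al. (2022) use depths of at most five, so the comparison is qualitative.

Their synthetic tensors have $d=10$, for which $\sigma_*\approx0.333$. Their plotted trajectories use $\sigma_A\in\{0.01,0.1\}$, below this threshold. Blocks appear one at a time and most of the 500 stay unused, as in Theorems 3.3 and 3.4.

Their Table 1 also contains depth-five runs that stop below the true rank with a large loss. Theorem 3.3 offers an explanation: at large depth, a fixed training budget caps the rank, whatever the data.

## 6. Conclusion

In deep CP factorization, depth can replace both vanishing initialization and balancedness. Fluctuations of random matrix products give each block its own time scale, and the data determine a finite set of plateaus. Together these yield incremental learning and global convergence with a width-independent number of blocks. Two questions remain: whether the plateaus visited are local minima, and whether $J$ can be replaced by a quantity close to the smallest interpolating rank.

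## A. Proofs

We use the following known results.

**Semialgebraic sets** (Bochnak et al., 1998). Sets defined by first-order formulas from semialgebraic sets are semialgebraic. Such a set has finitely many components, each connected by piecewise $C^1$ semialgebraic paths. It is null unless it has an interior point. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function satisfies a nonzero polynomial equation, and on an open domain it is $C^1$ on a dense open subset.

**Puiseux expansion with a parameter** (Pawłucki, 1984). Let $F$ be semialgebraic on $I\times(0,1)$, with $I$ an open interval. There are an open subinterval $I'$, an integer $q\ge1$ and $u_0>0$ such that, on $I'\times(0,u_0)$, the function $F(s,u^q)$ is either zero or of the form $u^aG(s,u)$. Here $a\in\mathbb Z$, and $G$ is analytic and nowhere zero on $I'\times(-u_0,u_0)$. This includes the usual one-variable expansion.

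**Lyapunov exponents** (Furstenberg & Kesten, 1960; Newman, 1986). For our Gaussian matrices, as $b\to\infty$,
$$
\tfrac1b\,\mathbb E\log\|{\wedge^q}(A_1\cdots A_b)\|_{\rm op}\to\lambda_1+\dots+\lambda_q,\qquad \lambda_i=\log\sigma_A+\tfrac12\big(\log2+\psi(\tfrac{d-i+1}2)\big).
$$
In particular $\lambda=\lambda_1>\lambda_2$.

### A.1. Proof of Proposition 3.2

For fixed $g$, the vector $(z(X),\nu(X,g))\in\mathbb R^{m+1}$ is a sum over blocks, and each term is positively homogeneous in its block. By Carathéodory's theorem for cones, $m+1$ rescaled blocks give the same vector. Lists of length $m+1$ therefore suffice in Definition 3.1, and $\Gamma$ is semialgebraic. This reduction is the reason why $J$ does not grow with the width.

**Lemma A.1.** *Every $C^1$ semialgebraic curve $(z(s),g(s))$ in $\Gamma$ satisfies $\langle g(s),z'(s)\rangle=0$.*

*Proof.* Suppose the inner product is nonzero on an interval $I$. Choose semialgebraic $X(s,u)$ and $g(s,u)$ on $I\times(0,1)$ with
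$$
\|z(X(s,u))-z(s)\|+\|g(s,u)-g(s)\|+\nu(X(s,u),g(s,u))\le u .
$$
Apply the Puiseux expansion to all coordinates of the vectors $x_l^n$ and of $z(X)$, and fix $s$ in the resulting subinterval. As $u\to0$, we obtain $\|\partial_sx_l^n\|\le C\|x_l^n\|$. The coordinates of $z(X)$ are bounded, so their exponents are nonnegative and $\partial_sz(X)\to z'(s)$. The chain rule gives
$$
|\langle g(s,u),\partial_sz(X)\rangle|\le C\nu(X(s,u),g(s,u))\to0,
$$
a contradiction. ∎

*Part 1.* Along a path in $E$, Lemma A.1 reads $\langle\mathbf e,\mathbf e'\rangle=0$. The norm is thus constant on each component of $E$, so $V$ is finite. Since $|\langle g,z(X)\rangle|\le\nu(X,g)$, every $\mathbf e\in E$ satisfies
$$
\langle\mathbf e,y\rangle=\|\mathbf e\|^2, \tag{3}
$$
and hence $\|\mathbf e\|\le\|y\|$. The empty list shows that $y\in E$. Surjectivity of $\mathcal P$ shows that $0\in E$.

*Part 2.* If regularity fails on a non-null set of $y$, then on some open ball there are $C^1$ semialgebraic selections $\mathbf e(y)\neq\tilde{\mathbf e}(y)$ of plateau residuals with equal norms. Lemma A.1, applied along lines, gives $\nabla_y\frac12\|\mathbf e(y)\|^2=\mathbf e(y)$, and likewise for $\tilde{\mathbf e}$. Thus $\mathbf e=\tilde{\mathbf e}$, a contradiction.

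Similarly, suppose that $(y,g(y))\in\Gamma$ for a $C^1$ semialgebraic selection on an open ball. Lemma A.1 makes $g(y)$ orthogonal to every direction, so $g(y)=0$.

*Part 3.* Otherwise the set of irregular operators has a surjective interior point $\mathcal P_0$. Let $\Gamma_0$ be its set $\Gamma$. For invertible $Z$, the plateau residuals of $(Z\mathcal P_0,Z\mathcal P_0\mathcal A)$ are the vectors $Zu$ with
$$
(\mathcal P_0\mathcal A-u,\;Z^\top Zu)\in\Gamma_0 .
$$
On some open ball of matrices $Z$, there are $C^1$ semialgebraic selections $u\ne\tilde u$ with $\|Zu\|=\|Z\tilde u\|$. Lemma A.1 gives $\nabla_Z\frac12\|Zu(Z)\|^2=Zuu^\top$. Hence $uu^\top=\tilde u\tilde u^\top$, so $\tilde u=-u\neq0$. This contradicts (3). ∎

### A.2. Proof of Lemma 4.1

*Part 1.* The function $u\mapsto\sup\{\operatorname{dist}(\mathbf e,E):\nu\le u,\ f\le\phi_1+1\}$ is bounded and semialgebraic. It tends to zero with $u$, by compactness and the definition of $E$. Its Puiseux expansion bounds it by $Cu^\eta$.

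*Part 2.* We have $\delta\le C\operatorname{dist}(\mathbf e,E)$, so part 1 handles the case where $\delta$ is bounded below. It remains to treat $f=\phi\pm u$ for small $u>0$, with $\phi\in V$ and the sign fixed.

For $\beta,u\in(0,1)$, let $\mathcal S(\beta,u)$ be the set of lists with $f=\phi\pm u$ and $\mu\le\beta u$. Where it is nonempty, select $X(\beta,u)$ in it semialgebraically, with $\nu\le\inf_{\mathcal S(\beta,u)}\nu+u$. Each block norm $s_l(\beta,u)$ satisfies a nonzero polynomial equation in $(\beta,u,s_l)$. Let $b\ge1$ bound the degrees. Fix $\beta\le1/(4b)$ at which none of these polynomials vanishes identically.

If $\mathcal S(\beta,u)$ is empty for all small $u$, the first alternative holds. Otherwise it is nonempty for all small $u$. Discard the blocks that vanish identically and write $\mathcal B_l=s_l\bigotimes_n\hat x_l^n$ with unit vectors $\hat x_l^n$.

The leading exponent of $s_l$ in $u$ has absolute value at most $b$, because two monomials of its equation must have the same order. Hence $|s_l'/s_l|\le2b/u$ for small $u$. The unit vectors are bounded, so their derivatives are $O(u^{\eta-1})$ for some $\eta>0$. Differentiating $f=\phi\pm u$ gives
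$$
1\le\frac{2b}{u}\,\mu+Cu^{\eta-1}\nu\le\frac12+Cu^{\eta-1}\nu .
$$
Thus $\inf_{\mathcal S(\beta,u)}\nu\ge u^{1-\eta}/(2C)-u\ge cu^{1-\eta}$ for small $u$. We take the smallest of the finitely many exponents and adjust $c$.

*Part 3.* Otherwise there are lists $X_i$ with $0\ne\mathbf e_i\to0$ and $\nu(X_i,\mathbf e_i/\|\mathbf e_i\|)\to0$. A subsequence gives $(y,g)\in\Gamma$ with $\|g\|=1$, contrary to strong regularity. ∎

### A.3. Proof of Lemma 4.2

*Part 1.* By rotation invariance, each initial factor has a norm distributed as $\sigma_w\sigma_A^k$ times a product of $k+1$ independent copies of $\chi_d$. The central limit theorem gives the limit law stated in Section 3, and hence both claims on the clocks. The bound on the layers follows from a Gaussian tail bound and a union bound.

*Part 2.* Consider one factor. Put $A_{k+1}=w$ and $A_{i:j}=A_i\cdots A_j$, with empty products equal to the identity. For $i\le j\le l$,
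$$
\|A_{i:l}\|_{\rm op}\ge\|A_{i:j-1}\|_{\rm op}\,\|A_{j+1:l}\|_{\rm op}\,|a^\top A_jb|,
$$
where $a$ is a top right singular vector of $A_{i:j-1}$ and $b$ is a top left singular vector of $A_{j+1:l}$. Given the other layers, $a^\top A_jb$ is Gaussian with standard deviation $\sigma_A$ or $\sigma_w$. By a union bound over $(i,j)$, w.h.p. all these numbers have absolute value at least $1/\kappa$. Here $\kappa=k^{p+3}$ for $l=k+1$, and $\kappa=k^3$ for $l=k$.

Expand a perturbed product, and in each term merge the unperturbed segments from right to left using this inequality. We get
$$
\Big\|\prod_{i\le l}(A_i+\xi_i)-A_{1:l}\Big\|_{\rm op}\le\Big(\big(1+\kappa\max_i\|\xi_i\|\big)^l-1\Big)\|A_{1:l}\|_{\rm op}. \tag{4}
$$
For $l=k+1$ and $\max_i\|\xi_i\|\le\rho$, the relative error is $O(k^{-3})$. This proves the bound on a dormant block.

The block is affine in each $\xi_i$, so on this region its derivative with respect to any layer has norm at most $k^{-2}/(\rho\tau_r)$. A layer therefore moves by at most $Ck^{-2}(\rho\tau_r)^{-1}\int\|\mathbf e\|$. This is less than $\rho$ under the stated condition.

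*Part 3.* For $q\in\{1,2\}$ and any $\varepsilon'>0$, there is a constant $\beta>0$ such that w.h.p.
$$
\sup_{\max_i\|\xi_i\|\le\beta}\Big\|{\wedge^q}\prod_{i\le k}(A_i+\xi_i)\Big\|_{\rm op}\le e^{(\lambda_1+\dots+\lambda_q+\varepsilon')k}. \tag{5}
$$
To see this, choose a segment length $b$ at which the Lyapunov limit is attained within $\varepsilon'/3$. By monotone convergence, for small $\beta$ the supremum over perturbations of one segment adds at most $b\varepsilon'/3$ to the expected logarithm. Submultiplicativity and the law of large numbers over disjoint segments give (5). The leftover layers contribute only a power of $\log k$.

An affine map $F$ satisfies $\|F(t\xi)\|\le t\max_\pm\|F(\pm\xi)\|$ for $t\ge1$. Applying this to each layer, and using (5) with $q=1$, gives for every perturbation $\xi$
$$
\|\mathcal B_r(\theta_r(0)+\xi)\|\le e^{N(\lambda+2\varepsilon')k}\prod_i\max\Big(1,\frac{\|\xi_i\|}\beta\Big)\le e^{N(\lambda+2\varepsilon')k+\|\xi\|^2/\beta^2}.
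$$
Use this for $\|\xi\|\le k^{1/3}+1$. Each partial derivative in a unit direction is a difference of two such values. Summing over the $N(k+1)$ layers and taking $\varepsilon'$ small proves the claim. ∎

**Rank-one structure of the products.** For $p\ge9$ we need one more consequence. Let $Q=A_1\cdots A_k$, and let $(s,u,v)$ be the top singular triple of $Q(0)$. Note that $s\ge e^{\lambda k-o(k)}$ w.h.p. By (4) with $l=k$ and (5) with $q=2$, there is $\zeta>0$ such that w.h.p., as long as no matrix has moved by more than $k^{-7}$,
$$
\|Q-suv^\top\|_{\rm op}\le k^{-2}s,\qquad s_2(Q)\le e^{-\zeta k}s,\qquad\|D_{A_i}Q\|_{\rm op}\le k^7s. \tag{6}
$$
Here $s_2$ denotes the second singular value. For a block whose factors have triples $(s_n,u_n,v_n)$, define
$$
\omega^n=w^n/\sigma_w,\qquad\alpha_n=\langle v_n,\omega^n\rangle,\qquad U_r=\bigotimes_nu_n,\qquad S_r=\sigma_w^N\prod_ns_n .
$$
Choose the sign of each pair $(u_n,v_n)$ at random. Before the blocks are sorted, the vectors $u_n,v_n$ are then independent and uniform, and the $\omega^n(0)$ are independent standard Gaussian vectors. Their joint law does not depend on $k$. At initialization,
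$$
\prod_n|\alpha_n|\le(S_r\tau_r)^{-1}\le\prod_n\|\omega^n\|,
$$
so $S_r\tau_r$ and its inverse are bounded in probability.

### A.4. Proof of Lemma 4.3

Put $F_r=\langle\mathbf e,\mathcal P\mathcal B_r\rangle$. By (1), every layer of block $r$ has speed at least $|F_r|/M$, so $h^2\ge k\sum_rF_r^2/M^2$.

The first layer of a factor $x$ has velocity $g\,(A_2\cdots A_kw)^\top$, where $g=\nabla_x\langle\mathbf e,\mathcal P\mathcal B_r\rangle$ with $\mathbf e$ held fixed. Its speed is thus at least $\|g\|\|x\|/M$. Together with (1), these bounds give, for almost every $t$,
$$
\mu\le\frac{CMh}{\sqrt k},\qquad\nu\le CMh,\qquad\dot M\le\frac h{\sqrt k}. \tag{7}
$$
Lemma 4.1(2) now yields
$$
Mh\ge c\min(\sqrt k\,\delta,\ \delta^{1-\eta}). \tag{8}
$$

At times when $\delta\ge1/T$, we deduce
$$
\frac{\dot M}M\le\frac{h^2}{\sqrt k\,Mh}\le C|\dot\Phi|\Big(\frac1{k\delta}+\frac{\delta^{\eta-1}}{\sqrt k}\Big).
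$$
Since $\Phi$ is monotone and $V$ is finite, the integral over these times is at most $C(1+\log T)/k+C/\sqrt k\le C$.

Over the remaining times in $[0,T]$, we have $\int h^2\le2|V|/T$. Cauchy–Schwarz gives $\int h\le\sqrt{2|V|}$, so these times contribute $O(k^{-1/2})$ to $\log M$.

Hence $M\le CM(0)\le C\log k$ on $[0,T]$. The other two inequalities in (2) follow from (7) and (8), since $\delta$ is bounded. ∎

### A.5. Proof of Lemma 4.4

Write $\tau=\tau_r$, $t_0=t_r^-$ and $t_1=t_r^+/2$. Suppose that $|\Phi-\phi_j|\le\delta_0$ on $[t_0/2,2t_1]$. On this interval $\delta=|\Phi-\phi_j|$ and $\dot\Phi\le-\delta^2/\sqrt k$.

*Step 1: the parameters move little.* Let $t\in[t_0,t_1]$. Integrate the last inequality over $[t/2,t]$ if $\Phi(t)>\phi_j$, and over $[t,2t]$ if $\Phi(t)<\phi_j$. In both cases $\delta(t)\le2\sqrt k/t$. Therefore
$$
\int_t^{t_1}h^2\le4\sqrt k/t .
$$
The path has length at most $2k^{1/4}$ on each interval $[t,\min(2t,t_1)]$, and $O(\log k)$ such intervals cover $[t_0,t_1]$. Block $r$ is dormant until $t_0$, so $\|\theta_r-\theta_r(0)\|\le k^{1/3}$ until $t_1$. We may thus apply Lemma 4.2(3), with $\varepsilon=\eta N|\lambda|/4$.

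*Step 2: the residual is close to $\mathbf e_j$.* By regularity, all other points of $E$ are at distance at least $c$ from $\mathbf e(t)$. Lemma 4.1(1) then gives $\|\mathbf e-\mathbf e_j\|\le C\nu^\eta$. Also $\int_{t_0}^{t_1}\nu^2\le4k/t_0\le1$. By Hölder's inequality,
$$
\int_{t_0}^{t_1}\|\mathbf e-\mathbf e_j\|^2\le Ct_1^{1-\eta}. \tag{9}
$$

*Step 3: a positive correlation blows up.* Let $H=\langle\mathbf e_j,\mathcal P\mathcal B_r\rangle$ and $D=D_{\theta_r}(\mathcal P\mathcal B_r)$. Then $\nabla H=D^*\mathbf e_j$ and $\dot\theta_r=D^*\mathbf e$, so
$$
\dot H\ge\tfrac12\|\nabla H\|^2-\tfrac12\|D\|_{\rm op}^2\|\mathbf e-\mathbf e_j\|^2 .
$$
Since $H$ is linear in each layer, $\|\nabla H\|^2\ge kH^2/M^2\ge2H^2$. By Steps 1 and 2, the error term integrates to at most
$$
Ce^{2\varepsilon k}\tau^{-2}t_1^{1-\eta}=\tau^{-1}e^{-\eta N|\lambda|k/2+o(k)}\le\frac1{4k\tau}.
$$
Suppose that
$$
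H(t_2)\ge\frac1{2k\tau}\quad\text{for some }t_2\in[t_0,k\tau]. \tag{10}
$$
Then $H(t)\ge Y(t):=\frac1{4k\tau}+\int_{t_2}^tH^2$ on $[t_2,t_1]$. Hence $\dot Y\ge Y^2$, and $Y$ blows up by time $t_2+4k\tau<t_1$. This contradicts global existence of the flow. It remains to verify (10).

*Step 4: positively correlated blocks.* The variable $\tau H(0)$ is a nonzero multilinear form evaluated at independent uniform unit vectors. It is almost surely nonzero, and its law does not depend on $k$. So w.h.p., if it is positive, it is at least $1/k$. Lemma 4.2(2) then gives (10) with $t_2=t_0$.

*Step 5: all blocks when $p\ge9$.* Use the rescaled time $\vartheta=S_rt/\sigma_w^2$. While the $\omega^n$ are bounded and (6) holds,
$$
\frac{d\omega^n}{d\vartheta}=\langle\mathbf e,\mathcal PU_r\rangle\prod_{n'\ne n}\alpha_{n'}\;v_n+O(k^{-2}),\qquad\Big\|\frac{dA_i}{d\vartheta}\Big\|\le Ck^7\sigma_w^2=o(k^{-7}).
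$$
The second bound preserves (6) over any bounded rescaled time. The time $t_0$ corresponds to $\vartheta=o(1)$, and (9) gives $\int\|\mathbf e-\mathbf e_j\|\,d\vartheta=o(1)$. By Gronwall's inequality, $\alpha$ follows the system
$$
\alpha_n'=\gamma\prod_{n'\ne n}\alpha_{n'},\qquad\gamma=\langle\mathbf e_j,\mathcal PU_r\rangle,
$$
up to $o(1)$ on every compact interval of existence. This is the scalar flow studied by Yarotsky et al. (2026).

Almost surely $\gamma\ne0$ and the conserved differences $\alpha_n^2-\alpha_{n'}^2$ are nonzero. Let $n_0$ index the smallest $\alpha_n^2$, and let $\pi=\gamma\prod_n\alpha_n$. Then
$$
\pi'\ge\gamma^2\prod_{n\ne n_0}(\alpha_n^2-\alpha_{n_0}^2)>0,\qquad(\alpha_n^2)'=2\pi .
$$
The lower bound on $\pi'$ is constant in time, and the solution cannot blow up while $\pi\le1$. So $\pi\ge1$ at some positive time within the interval of existence.

The law of the limiting system does not depend on $k$. This time, and the size of the solution up to it, are therefore bounded by constants outside an event of arbitrarily small probability. Since $H=S_r(\pi+o(1))$, condition (10) holds w.h.p. ∎

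### A.6. Proof of Theorem 3.5

Now $\lambda>0$, so the clocks are exponentially small. Put $\ell=\log k$. The fixed laws described after (6) show that the following hold w.h.p. at initialization, in every block:

- $\|\omega^n\|\le\ell$ and $\ell^{-1}\le S_r\tau_r\le\ell$;
- $|\alpha_n^2-\alpha_{n'}^2|\ge1/\ell$ for $n\ne n'$.

Moreover, any $m$ of the vectors $\mathcal PU_r$ form a matrix with smallest singular value at least $1/\ell$. Indeed, they are almost surely independent, because rank-one tensors span the space and $\mathcal P$ is surjective.

Let $t^*$ be the first time at which a matrix has moved by $k^{-7}$, or the component of some $\omega^n$ orthogonal to $v_n$ has moved by $k^{-1/2}$. We show that $t^*=\infty$.

*Step 1: exponential decay before $t^*$.* By (1), the differences $\|\omega^n\|^2-\|\omega^{n'}\|^2$ are conserved. Hence $|\alpha_n^2-\alpha_{n'}^2|\ge1/(2\ell)$ until $t^*$. In each block, all modes except possibly one, say $n_0$, thus have $\alpha_n^2\ge1/(2\ell)$. For these modes, (6) gives $x^n=s_n\sigma_w\alpha_n(u_n+O(1/k))$.

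The derivative of $\mathcal B_r$ with respect to $w^{n_0}$ in the direction $v_{n_0}$ is therefore
$$
\frac{S_r}{\sigma_w}\prod_{n\ne n_0}\alpha_n\,\big(U_r+O(1/k)\big).
$$
Using these derivatives for $r\le m$, we obtain
$$
h\ge\frac{\|\mathbf e\|}{\sigma_w\ell^C\tau_m}\ge\frac{\|\mathbf e\|}{\tau_m}. \tag{11}
$$
So $\|\mathbf e\|$ decays at rate at least $\tau_m^{-2}$ until $t^*$.

*Step 2: the path is short.* By (1),
$$
\frac d{dt}\sum_r\|w_r^1\|^2=2\langle\mathbf e,y-\mathbf e\rangle\le\|y\|^2-\|\mathbf e\|^2 .
$$
Since $\|\mathbf e\|$ is nonincreasing, $t\|\mathbf e(t)\|^2\le C\sigma_w^2\ell^2$ for $t\le\tau_m^2$. Combined with (11), this gives
$$
\int_0^{t^*}\|\mathbf e\|\le C\sigma_w\ell\,\tau_m\le\tau_m. \tag{12}
$$

We bound the length of the path in three parts.

- Up to time $\sigma_w^2\tau_1^2$ it is $O(\sigma_w)$, because $\Phi(0)\le C/\tau_1^2$.
- From there to $\tau_m^2$ there are $O(k^{2/3})$ intervals $[t,2t]$. Each contributes at most $\sqrt{t\Phi(t)}\le C\sigma_w\ell$.
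- From $\tau_m^2$ to $t^*$, inequality (11) bounds it by $\tau_m\|\mathbf e(\tau_m^2)\|\le C\sigma_w\ell$.

The total is at most $k\sigma_w=o(k^{-7})$. Thus no matrix reaches its stopping distance, and each $\omega^n$ travels a distance at most $k$.

*Step 3: the orthogonal components barely move.* We have $\dot w=Q^\top g$, with $g$ as in Appendix A.4. By (6), the top right singular vector of $Q(t)$ has a component at most $2k^{-2}$ orthogonal to $v$. The part of $\dot w$ orthogonal to $v$ thus has norm at most
$$
2k^{-2}\|\dot w\|+e^{-\zeta k}s\|g\| .
$$
Step 2 gives $s\|g\|\le k^C\|\mathbf e\|/\tau_1$. By (12), the second term integrates to at most $e^{-\zeta k+O(k^{2/3})}$. The orthogonal component of $\omega^n$ therefore moves by $O(1/k)$, and $t^*=\infty$.

*Conclusion.* The path has finite length, and the loss tends to zero by (11). For $r>m$, inequality (12) gives $\int_0^\infty\|\mathbf e\|\le\rho^2\tau_r$. These blocks are dormant forever, with norm $(1+o(1))/\tau_r=e^{N\lambda k+o(k)}$.

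Finally, suppose $m<d^N$. Then w.h.p. the family $U_1,\dots,U_{m+1}$ has smallest singular value at least $1/\ell$. Replace each $Q(\infty)$ by its best rank-one approximation. By (6), for $r\le m+1$ there are scalars $b_r$ with
$$
\mathcal B_r(\infty)=b_r\big(U_r+O(k^{-2})\big)+O\big(e^{-\zeta k/2}/\tau_{m+1}\big),\qquad|b_{m+1}|\ge\frac1{2\tau_{m+1}}.
$$
The remaining blocks have total norm $O(e^{-k^{1/3}}/\tau_{m+1})$. Hence $\|\mathcal W(\infty)\|\ge c/(\ell\,\tau_{m+1})=e^{N\lambda k-o(k)}$. ∎
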